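# Conditional Belief and Iterated Posterior Medians: Completeness with Optimal Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Eijck and Li proved their calculus CN for conditional belief and knowledge complete for neighbourhood models, and incomplete for agents who bet according to a single probability measure. We show that CN is exactly the logic of agents who have a finite hierarchy of probabilistic hypotheses, apply Bayes' rule at every level, and combine estimates by posterior medians.

We determine how high these hierarchies must be. A formula with at most $2^h$ belief subformulas per agent is provable in CN if and only if it is valid in all finite hierarchical models of height at most $h$. For every $h$, this fails for some formula with $2^h+1$ belief subformulas. Moreover, every finite conditional neighbourhood model with at most $n$ worlds per knowledge cell is induced by hierarchies of height at most $\lceil\log_2 n\rceil+2$ with uniform priors. In the worst case this is optimal to within three levels.

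If hypotheses instead have fixed equal votes in committees of odd size, one more axiom is needed, and the exact bound is $2^h+1$ subformulas. The theorem for CN extends to public announcements when occurrences of belief operators are counted.

## 1 Introduction

The purpose of this paper is to give a probabilistic completeness theorem for the conditional neighbourhood logic CN of van Eijck and Li [2].

Following [3], CN treats belief as willingness to bet. The main theorem of [2] says that CN is sound and complete for conditional neighbourhood models, which list the acceptable bets separately for each condition. If bets are decided by one probability measure, further laws such as the Sure Thing Principle become valid, and CN is incomplete. In [2] completeness is regained by adding the infinite cancellation scheme of qualitative probability [7, 15, 16]. We keep the calculus and ask which probabilistic agents it describes.

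Take the Ellsberg-style urn of [2] (see also [4]), with 30 red balls, 30 green balls, and 60 that are yellow or blue. Alice finds two hypotheses equally likely: 50 yellow and 10 blue, or the reverse. She bets on an event if the *median* of its chance, under her posterior on the hypotheses, exceeds $1/2$. Suppose she learns that the ball drawn is red or yellow. The first hypothesis now has probability $2/3$, and it gives yellow the chance $5/8$. So she bets on "yellow or blue". By symmetry she also does so on learning that the ball is green or blue. Without information she does not, since both hypotheses give this event the chance $1/2$. Thus Alice violates the Sure Thing Principle while updating only by Bayes' rule.

Hypotheses can be grouped under higher hypotheses, as in hierarchical Bayesian statistics [8], and the median can be taken at each level. We prove that the laws surviving all finite numbers of levels are exactly the theorems of CN. For formulas with at most $m\ge1$ belief subformulas per agent, the least height that gives completeness is exactly $\lceil\log_2m\rceil$ (Theorems 10 and 11). Every hierarchical model induces a neighbourhood model, so this strengthens the completeness theorem of [2]. At height $0$ it also gives the incompleteness theorem of [2].

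Section 2 recalls CN and reduces completeness to a problem about pairs of bets. Section 3 introduces hierarchical weight models and contains the main results. Section 4 adds public announcements, and Section 5 discusses related work and open questions. The longer proofs are in the appendices.

## 2 Conditional Neighbourhood Semantics

Fix a finite nonempty set of agents and a countably infinite set of proposition letters. The language $\mathcal L_{CN}$ is
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid B_a(\phi,\phi).$$
The formula $B_a(\phi,\psi)$ says that, given $\phi$, agent $a$ would bet on $\psi$. We write $K_a\phi$ for $\neg B_a(\neg\phi,\top)$, and $\check K_a\phi$ for $\neg K_a\neg\phi$.

It is convenient to describe neighbourhoods by vectors. Functions are ordered pointwise, $x<y$ means $x\le y$ and $x\ne y$, and $1_Y$ is the indicator of $Y$.

**Definition 1.** A *bet* on a set $C$ is a function $x:C\to\{-1,0,1\}$. Its *support* is the set where it is nonzero. A *rule* on $C$ is a function $f$ from bets to $\{-1,0,1\}$ such that:

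- **(odd)** $f(-x)=-f(x)$;
- **(sc)** if $x$ and $y$ have the same support, $x<y$ and $f(x)\ge0$, then $f(y)=1$.

The rule *accepts* $x$ if $f(x)=1$.

A *conditional neighbourhood model* consists of a nonempty set $W$, a valuation, an equivalence relation $\sim_a$ for each agent, and a rule $f_a^C$ on each $\sim_a$-class $C$. These classes are the *cells* of $a$. The formula $B_a(\phi,\psi)$ is true at the worlds of $C$ if $f_a^C$ accepts the *bet of* $(\phi,\psi)$. This bet is $1$ where $\phi\wedge\psi$ holds, $-1$ where $\phi\wedge\neg\psi$ holds, and $0$ elsewhere.

These are the models of [2, Appendix A] in different notation. For $w\in C$, the neighbourhood $N_a^w(X)$ consists of the sets $Y\subseteq X\cap C$ for which $1_Y-1_{(X\cap C)\setminus Y}$ is accepted. Determinacy corresponds to (odd), and strong commitment to (sc). Nothing relates bets with different supports.

Every rule accepts every $x>0$. Otherwise $f(-x)\ge0$, and (sc) applied to $-x<x$ gives a contradiction. Hence $K_a$ has its usual meaning.

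The calculus CN has modus ponens, necessitation for $K_a$, all propositional tautologies, and the following axioms.

| Name | Axiom |
|---|---|
| (Dist-K) | $K_a(\phi\to\psi)\to(K_a\phi\to K_a\psi)$ |
| (T) | $K_a\phi\to\phi$ |
| (5B) | $B_a(\phi,\psi)\to K_aB_a(\phi,\psi)$ |
| (4B) | $\neg B_a(\phi,\psi)\to K_a\neg B_a(\phi,\psi)$ |
| (D) | $B_a(\phi,\psi)\to\neg B_a(\phi,\neg\psi)$ |
| (EC) | $K_a(\phi\leftrightarrow\psi)\to(B_a(\phi,\chi)\to B_a(\psi,\chi))$ |
| (M) | $K_a(\phi\to\psi)\to(B_a(\chi,\phi)\to B_a(\chi,\psi))$ |
| (C) | $B_a(\phi,\psi)\to B_a(\phi,\phi\wedge\psi)$ |
| (SC) | $\neg B_a(\chi,\neg\phi)\wedge\check K_a(\chi\wedge\neg\phi\wedge\psi)\to B_a(\chi,\phi\vee\psi)$ |

In [2], (SC) is displayed without the condition $\chi$. We give the form used in the completeness proof there. The calculus is sound for conditional neighbourhood models [2].

**Definition 2.** A *demand* is a pair $(x,t)$ with $x$ a bet and $t\in\{0,1\}$. A rule $f$ *meets* it if $f(x)\ge t$. Two demands $(x,s)$ and $(y,t)$, possibly equal, *clash* if
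$$x+y\le0\quad\text{and}\quad(x+y\ne0\ \text{ or }\ s+t>0).$$
A set of demands is *coherent* if there is no clash between members with the same support. A demand is *proper* if its bet takes both values $1$ and $-1$.

An improper member of a coherent set is $(0,0)$ or has $x>0$, since it does not clash with itself. So every rule meets it.

**Lemma 3.** *Every coherent set of demands on a set $C$ is met by a single rule.*

Let $\Sigma$ be a set of formulas closed under subformulas. Work in CN or in a consistent extension of it by further axioms, and put
$$W_\Sigma=\{\Gamma\cap\Sigma\mid\Gamma\text{ is maximal consistent}\}.$$
Make $p$ true at $w$ when $p\in w$. Let $w\sim_av$ when $w$ and $v$ contain the same formulas of the form $B_a(\phi,\psi)$.

For a cell $C$ of $a$ and a formula $B_a(\phi,\psi)\in\Sigma$, let $x$ be the bet of $(\phi,\psi)$ on $C$, with membership in a world in place of truth. Form the demand $(x,1)$ if $B_a(\phi,\psi)$ belongs to the worlds of $C$, and the demand $(-x,0)$ otherwise. Let $\Delta_a^C$ be the set of these demands.

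**Lemma 4.** *Each $\Delta_a^C$ is coherent. If each cell is given a rule meeting $\Delta_a^C$, then a formula of $\Sigma$ is true at $w\in W_\Sigma$ exactly when it belongs to $w$.*

Both lemmas are proved in Appendix A. They already extend the theorem of [2] from single formulas to arbitrary sets of premises.

**Theorem 5.** *CN is strongly complete for conditional neighbourhood models.*

*Proof.* Take $\Sigma=\mathcal L_{CN}$ in Lemma 4, and obtain the rules from Lemma 3. ∎

## 3 Completeness and Incompleteness for Hierarchical Weight Models

A *weight function* on a countable set $C$ is a map $L$ from $C$ to the positive rationals with finite sum. We write $L(X)=\sum_{w\in X}L(w)$ and $L\cdot x=\sum_wL(w)x(w)$.

For a probability distribution on finitely many reals, the numbers $t$ for which both $(-\infty,t]$ and $[t,\infty)$ have probability at least $1/2$ form a closed interval. As usual, *the median* is its midpoint.

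**Definition 6.** *Hierarchies* $T$ on $C$, their *priors* $L_T$, and their *estimates* $e_T(Y\mid X)$ for $Y\subseteq X\subseteq C$ with $X\ne\emptyset$, are defined recursively.

- A weight function $L$ is a hierarchy of height $0$, called a *leaf*. Its prior is $L$, and its estimate is $L(Y)/L(X)$.
- A finite nonempty list $T=(T_1,\dots,T_k)$ of hierarchies is a hierarchy. Its height is one more than the largest height of a member, and its prior is $\sum_iL_{T_i}$. Its estimate is the median of the numbers $e_{T_i}(Y\mid X)$, taken with probabilities $L_{T_i}(X)/L_T(X)$.

For a bet $x$ with support $X\neq\emptyset$ and $Y=x^{-1}(1)$, let $f_T(x)$ be the sign of $e_T(Y\mid X)-1/2$. Put $f_T(0)=0$.

After normalization, the leaves of $T$ define one joint distribution on hypotheses and worlds, and $L_{T_i}(X)/L_T(X)$ is the posterior probability of $T_i$ given $X$. With means in place of medians, the estimate would be $L_T(Y)/L_T(X)$.

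For a leaf, $f_L(x)$ is the sign of $L\cdot x$. Multiplying all leaves of $T$ by one positive rational does not change $f_T$. We say that $T$ accepts a bet, or meets a demand, if $f_T$ does.

**Lemma 7.** *Each $f_T$ is a rule. Moreover, let $T$ be a list and let $x\ne0$ have support $X$. If the members with $f_{T_i}(x)\ge t$ carry more than half of $L_T(X)$, then $f_T(x)\ge t$. The same holds with $\le$ in place of $\ge$.*

*Proof.* The median commutes with $r\mapsto1-r$. For fixed probabilities, it increases strictly when all the values do. The probabilities in Definition 6 depend on $X$ but not on $Y$. So, by induction, $e_T(X\setminus Y\mid X)=1-e_T(Y\mid X)$, and $e_T(Y\mid X)$ is strictly increasing in $Y$. This gives (odd) and (sc). The remaining claims hold because an interval of probability greater than $1/2$ contains the median. ∎

**Definition 8.** A *hierarchical weight model* consists of a nonempty countable set $W$, a valuation, equivalence relations $\sim_a$, and a hierarchy on each cell of each agent. Formulas are evaluated in the *induced* neighbourhood model, whose rules are the $f_T$. The model has *height at most $h$* if all its hierarchies do.

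The *width* of a formula is the maximum, over agents $a$, of the number of its distinct subformulas $B_a(\phi,\psi)$ with $\psi\ne\top$.

The models of height $0$ are the epistemic weight models of [2]. Knowledge operators do not contribute to the width. The following construction is the main step towards completeness.

**Lemma 9.** *Every coherent set of at most $2^h$ proper demands on a finite nonempty set is met by a hierarchy of height at most $h$.*

*Proof.* See Appendix B. ∎

The construction gives each demand a hypothesis that meets it and that is at least as probable as any other, given the support of the demand. This small advantage lets each level double the number of demands met.

**Theorem 10 (Completeness).** *Let $h\ge0$, and let $\phi$ have width at most $2^h$ and have $s$ subformulas. The following are equivalent:*

1. *$\phi$ is provable in CN;*
2. *$\phi$ is valid in all hierarchical weight models;*
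3. *$\phi$ is valid in all hierarchical weight models of height at most $h$ with at most $2^s$ worlds.*

*Proof.* Soundness for neighbourhood models and Lemma 7 give (1)⇒(2). The implication (2)⇒(3) is immediate.

Suppose that $\phi$ is not provable, and let $\Sigma$ be its set of subformulas. Then $|W_\Sigma|\le2^s$, and some world omits $\phi$. Each $\Delta_a^C$ is coherent. It has at most $2^h$ proper members, because a formula $B_a(\chi,\top)$ gives an improper demand. Lemma 9 provides a hierarchy of height at most $h$ that meets the proper members, and hence all members. By Lemma 4, the resulting model refutes $\phi$. ∎

The bound on the width cannot be raised, even by one.

**Theorem 11 (Incompleteness).** *For every $h\ge0$ there is a single-agent formula of width $2^h+1$ that is valid in all hierarchical weight models of height at most $h$ but is not provable in CN.*

*Proof.* Take pairwise exclusive, satisfiable propositional formulas $\alpha_1,\zeta_1,\alpha_2,\zeta_2,\dots$, and put
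$$\beta_i=B_a(\neg\zeta_i,\alpha_i).$$
In a cell, the corresponding bet $x_i$ is $1$ on the $\alpha_i$-worlds, $0$ on the $\zeta_i$-worlds, and $-1$ elsewhere. Let $X_i$ be its support.

Consider first a cell with one world for each of $\alpha_1,\zeta_1,\dots,\alpha_m,\zeta_m$. The supports $X_1,\dots,X_m$ are distinct, and each of $x_1,\dots,x_m$ takes the value $1$. So the demands $(x_i,1)$ for $i\le m$ are coherent. By Lemma 3 and soundness, $\beta_1\wedge\dots\wedge\beta_m$ is consistent.

We claim that, on any cell, a hierarchy of height at most $h$ accepts at most $2^h$ of the bets $x_i$. For a leaf this follows from $x_i+x_j\le0$ for $i\ne j$.

Assume the claim for $h$. Suppose that $T=(T_1,\dots,T_k)$ has height at most $h+1$ and accepts $x_i$ for all $i\in I$, where $|I|=2^{h+1}+1$. Put $\sigma_{\ell i}=1$ if $T_\ell$ accepts $x_i$, and $\sigma_{\ell i}=-1$ otherwise. By the induction hypothesis, $\sum_{i\in I}\sigma_{\ell i}\le-1$ for every $\ell$. Each world $w$ lies outside at most one $X_i$, so
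$$\sum_{i\in I,\ w\in X_i}\sigma_{\ell i}\le0 .$$
The inequality is strict if $w$ lies in every $X_i$. Such a world exists: for $i\in I$ the cell contains an $\alpha_i$-world, since $T$ accepts $x_i$. Multiplying by $L_{T_\ell}(w)$ and summing over $w$ and $\ell$ gives
$$\sum_{i\in I}\ \sum_\ell\sigma_{\ell i}\,L_{T_\ell}(X_i)<0 .$$
So, for some $i\in I$, the members that do not accept $x_i$ carry more than half of $L_T(X_i)$. This contradicts Lemma 7 and proves the claim.

The required formula is $\neg(\beta_1\wedge\dots\wedge\beta_{2^h+1})$. ∎

Since $2^h+1\le2^{h+1}$, the logics of heights $0,1,2,\dots$ form a strictly decreasing chain. It starts with the logic of epistemic weight models, and its intersection is CN. The proof also shows that Theorem 10 cannot be extended to infinite sets of premises, even with unbounded height. The set $\{\beta_i\mid i\ge1\}$ is consistent, but no hierarchy accepts infinitely many of the $x_i$.

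### Representing Neighbourhood Models

A rule on $n$ worlds is specified by fewer than $3^n$ demands, so Lemma 9 represents it with height $O(n)$. A different construction achieves logarithmic height and also controls the prior.

**Theorem 12.**

1. *Every finite conditional neighbourhood model whose cells have at most $n$ worlds is induced by a hierarchical weight model of height at most $\lceil\log_2n\rceil+2$, in which the prior on each cell gives every world weight $1$.*
2. *For every $n\ge2$, some rule on $n$ worlds is induced by no hierarchy of height below $\lceil\log_2n\rceil-1$, whatever its prior.*

*Proof.* See Appendix C. ∎

In particular, with no bound on the height, CN is complete for finite hierarchical models in which all agents share the uniform prior on worlds.

### Hierarchies with Fixed Votes

We can identify exactly what is contributed by updating the probabilities of the hypotheses. A *committee* is a hierarchy in which every list has odd length, evaluated with equal probabilities for the members of a list, whatever the condition. Then $f_T(x)$ is the ordinary median of the values $f_{T_i}(x)$. *Committee models* are defined as in Definition 8. They validate a dominance axiom:
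$$\begin{aligned}\textbf{(Dom)}\quad&\neg B_a(\phi,\neg\psi)\wedge K_a(\phi\wedge\psi\to\phi'\wedge\psi')\wedge K_a(\phi'\wedge\neg\psi'\to\phi\wedge\neg\psi)\\&\qquad\wedge\check K_a\neg(\phi\leftrightarrow\phi')\ \to\ B_a(\phi',\psi').\end{aligned}$$
This expresses (sc) for bets with different supports.

**Theorem 13.** *CN⊕(Dom) is sound for committee models. For every $h\ge0$, it proves each formula of width at most $2^h+1$ that is valid in all finite committee models of height at most $h$. For every $h$, this fails for some formula of width $2^h+2$.*

*Proof.* See Appendix D. ∎

Thus CN⊕(Dom) proves every law of epistemic weight models of width at most $2$. The Sure Thing Principle, $B_a(p,q)\wedge B_a(\neg p,q)\to B_a(\top,q)$, has width $3$.

## 4 Public Announcement for Hierarchical Weight Models

The language $\mathcal L_{PC}$ of [2] adds formulas $[\phi]\psi$. Such a formula holds at $w$ if $\phi$ is false at $w$, or $\psi$ is true at $w$ in the restriction $\mathfrak M^\phi$ of the model to the $\phi$-worlds. In our notation, a bet on a restricted cell is extended by zeros and then evaluated by the old rule.

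For a hierarchical model, the natural update is Bayesian conditioning: restrict every leaf to the $\phi$-worlds. The estimate $e_T(Y\mid X)$ depends only on the values of the leaves on $X$. So the conditioned model induces exactly $\mathfrak M^\phi$, and its height is no greater.

**Theorem 14.** *Let $\chi\in\mathcal L_{PC}$ have, for each agent $a$, at most $2^h$ occurrences of subformulas $B_a(\phi,\psi)$ with $\psi\ne\top$, including occurrences inside announcements. Then $\chi$ is valid in all conditional neighbourhood models if and only if it is valid in all finite hierarchical weight models of height at most $h$.*

*Proof.* For $\theta\in\mathcal L_{CN}$, define a translation $t_\theta$ into $\mathcal L_{CN}$, following the reduction axioms of [2]. It fixes $\top$ and the letters, commutes with the Boolean connectives, and satisfies
$$t_\theta B_a(\phi,\psi)=B_a(\theta\wedge t_\theta\phi,\ t_\theta\psi),\qquad t_\theta[\phi]\psi=\bigl(t_\theta\phi\to t_{\theta\wedge t_\theta\phi}\,\psi\bigr).$$
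Induction on $\xi$, for all $\theta$ at once, gives two facts. First, at every $\theta$-world, $\xi$ is true in $\mathfrak M^\theta$ exactly when $t_\theta\xi$ is true in $\mathfrak M$. The announcement step uses $(\mathfrak M^\theta)^\phi=\mathfrak M^{\theta\wedge t_\theta\phi}$. Second, apart from subformulas of $\theta$, the formula $t_\theta\xi$ has at most one $B_a$-subformula for each occurrence of $B_a$ in $\xi$, and a second argument $\top$ remains $\top$.

So $t_\top\chi$ is equivalent to $\chi$ and has width at most $2^h$. Now apply Theorem 10 and the soundness of CN. ∎

## 5 Conclusions and Future Work

Conditional neighbourhood models impose no connection between beliefs under different conditions. Section 3 showed that the finite ones nevertheless all arise by Bayesian conditioning, once estimates are combined by medians. It also gave the exact height needed for completeness at each width. Section 4 showed that the update of [2] agrees with conditioning in this representation.

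Recent work on qualitative probability has studied the axioms that force a single measure. Finite axiomatizability fails for comparative probability [9] and for strict majorities [13]. Our results go in the other direction, giving a probabilistic semantics to the finite calculus of [2].

The closest representation theorems come from voting theory. Iterated majority rules were studied by Murakami [14] and Fine [5]. Monjardet's median theorem generates all monotone self-dual Boolean functions in this way (see [12]). Fishburn [6] studied the number of levels required, and Keiding [11] proved an upper bound logarithmic in the number of voters. The representability behind Theorem 13 belongs to this tradition, and the passage from pairs of constraints to all constraints by majorities is the idea of the Baker–Pixley theorem [1]. These voting rules are monotone across all bets, so they cannot represent arbitrary conditional neighbourhood models. Theorems 10 and 12 use the dependence of the posterior on the condition to overcome this. The doubling estimate behind Theorem 12(2) is also familiar from Bayesian persuasion [10].

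Three questions remain open here. We have not axiomatized the logic of a fixed height $h\ge1$ on formulas of arbitrary width. The bounds in Theorem 12 differ by three levels. Finally, our lists can be very long, and we do not know how few leaves suffice at the optimal height.

## Appendix A: Coherent Demands

*Proof of Lemma 3.* Say that a demand $(y,t)$ in the given set *backs* a nonzero bet $x$ if $y\le x$ and the two bets have the same support. Then:

$(*)$ If $(y,t)$ backs $x$, and $y\ne x$ or $t=1$, then nothing backs $-x$.

Indeed, if $(y',t')$ backed $-x$, then $y+y'\le y-x\le0$, and the two demands would clash.

Choose a point $o_X$ in every nonempty $X\subseteq C$. Put $f(0)=0$. For $x$ with support $X\ne\emptyset$, put
$$f(x)=\begin{cases}1&\text{if $x$ is backed and $-x$ is not,}\\-1&\text{if $-x$ is backed and $x$ is not,}\\0&\text{if both are backed,}\\x(o_X)&\text{if neither is backed.}\end{cases}$$
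This function is odd. It meets every demand with a nonzero bet, by $(*)$ and because such a demand backs its own bet. The only possible demand with zero bet is $(0,0)$, which is also met.

For (sc), let $x<x'$ have support $X$, and let $f(x)\ge0$. If $x$ is backed, the same demand backs $x'$, and $(*)$ gives $f(x')=1$. Otherwise neither $x$ nor $-x$ is backed, and $x(o_X)=1$. Then $-x'$ is not backed and $x'(o_X)=1$, so again $f(x')=1$. ∎

*Proof of Lemma 4.* This is a filtration of the usual canonical model; compare [2, Appendix B]. Fix a cell $C$ of $a$ and omit the subscript $a$. Say that a maximal consistent set $\Gamma$ is *over $C$* if $\Gamma\cap\Sigma\in C$. A Boolean combination $\chi$ of formulas in $\Sigma$ *holds* at $\Gamma\cap\Sigma$ if $\chi\in\Gamma$. This depends only on $\Gamma\cap\Sigma$.

$(\dagger)$ If $\chi$ holds throughout $C$, then $K\chi\in\Gamma$ for every $\Gamma$ over $C$.

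Otherwise, by (Dist-K) and necessitation, $\{\xi\mid K\xi\in\Gamma\}\cup\{\neg\chi\}$ extends to a maximal consistent set $\Gamma'$. By (5B) and (4B), $\Gamma'$ contains the same $B$-formulas as $\Gamma$. So $\Gamma'$ is over $C$, a contradiction.

Next, for each demand $(x,s)\in\Delta_a^C$, the bet $x$ is the bet of a pair $(\phi,\alpha)$ such that, for every $\Gamma$ over $C$,
$$\neg B(\phi,\neg\alpha)\in\Gamma,\qquad\text{and}\qquad B(\phi,\alpha)\in\Gamma\ \text{ if }s=1.\tag{1}$$
To see this, let the demand come from $B(\phi,\psi)$. If $s=1$, take $\alpha=\psi$ and use (D). If $s=0$, take $\alpha=\neg\psi$ and use (M).

Suppose that $(x,s)$ and $(y,t)$ have the same support and clash. Let their pairs be $(\phi,\alpha)$ and $(\phi',\beta)$. By symmetry, we may assume that $s=1$ or $x+y\ne0$. Both
$$\phi\leftrightarrow\phi'\qquad\text{and}\qquad\phi\wedge(\alpha\vee\neg\beta)\to\neg\beta$$
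hold throughout $C$. Let $\Gamma$ be over $C$. By $(\dagger)$, (1) and (EC), we have $\neg B(\phi,\neg\beta)\in\Gamma$. Then $(\dagger)$, (C) and (M) give
$$\neg B(\phi,\alpha\vee\neg\beta)\in\Gamma.\tag{2}$$
If $s=1$, this contradicts (1) and (M). If $x+y\ne0$, choose $\Gamma$ so that $x$ and $y$ are both $-1$ at $\Gamma\cap\Sigma$. By (T), $\check K(\phi\wedge\neg\alpha\wedge\neg\beta)\in\Gamma$. Now (1) and (SC) contradict (2). So $\Delta_a^C$ is coherent.

The second claim follows by induction on formulas in $\Sigma$. Only the case $B(\phi,\psi)$ needs comment. By the induction hypothesis, the bet $x$ used to form its demand is the bet in its truth clause. If the formula belongs to the worlds of $C$, then $f(x)=1$. Otherwise $f(-x)\ge0$, so $x$ is not accepted. ∎

## Appendix B: Hierarchies of Optimal Height

We use one counting identity here and in Appendix C.

**Lemma 15.** *Let $(L_j)_{j\in G}$ be nonnegative functions on a finite set $C$, let $g=|G|$, and let $1\le k<g$. Put $L_H=\sum_{j\in H}L_j$ and $c=\binom{g-1}{k-1}$. With $H$ ranging over the $k$-subsets of $G$, we have $\sum_HL_H=cL_G$. For $i\in G$ and $X\subseteq C$,*
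$$\sum_{H\ni i}L_H(X)-\sum_{H\not\ni i}L_H(X)=c\Bigl(L_i(X)+\frac{2k-g-1}{g-1}\sum_{j\in G\setminus\{i\}}L_j(X)\Bigr).\tag{3}$$

*Proof.* Each $j$ lies in $c$ of the sets $H$. For $j\ne i$, a fraction $(k-1)/(g-1)$ of these also contain $i$. ∎

*Proof of Lemma 9.* Let the demands be on $C$, with $n=|C|$. If there are none, take any leaf. Otherwise list them, with repetitions, as $d_i=(x_i,t_i)$ for $1\le i\le2^h$. Put
$$Y_i=x_i^{-1}(1),\qquad Z_i=x_i^{-1}(-1),\qquad X_i=Y_i\cup Z_i,\qquad M_i=2n^3+|X_i|.$$
Both $Y_i$ and $Z_i$ are nonempty. Define a weight function $L_i$ as follows. Spread $M_i-n^2$ evenly over $Y_i$, spread $n^2$ evenly over $Z_i$, and give weight $1/n$ to each world outside $X_i$.

Then $L_i(X_i)=M_i$ and $L_i(C\setminus X_i)<1$. Each world of $X_i$ has weight at least $n$, and each world of $Y_i$ has weight greater than $n^2$. Since $L_i\cdot x_i=M_i-2n^2>0$, the leaf $L_i$ meets $d_i$. We need two further properties.

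**(a)** *$L_j(X_i)\le L_i(X_i)$, with equality only if $X_j=X_i$.*

If $X_j=X_i$, both sides equal $M_i$. If $X_j\subsetneq X_i$, then $L_j(X_i)<M_j+1\le M_i$. If $X_j\not\subseteq X_i$, then $L_j(X_i)<M_j-n+1\le2n^3+1\le M_i$.

**(b)** *If $X_i=X_j$, then the leaf $L_i+L_j$ meets $d_i$ and $d_j$.*

In this case $M_i=M_j$, so
$$(L_i+L_j)\cdot x_i=(M_i-2n^2)+(2L_j(Y_i)-M_j)=2\bigl(L_j(Y_i)-n^2\bigr).$$
If $Y_i\cap Y_j\ne\emptyset$, this is positive. Otherwise $x_i+x_j\le0$, and coherence gives $x_j=-x_i$ and $t_i=t_j=0$. Then $Y_i=Z_j$, so the expression is zero and $d_i$ is met. The argument for $d_j$ is symmetric.

Call a hierarchy *good for* a nonempty index set $G$ if it has prior $L_G$ and meets $d_i$ for all $i\in G$. Suppose that we have a hierarchy $T_H$ good for each $k$-subset $H$ of $G$, and that (3) is positive with $X=X_i$ for every $i\in G$. Form the list of all $T_H$ and divide its leaves by $c$. By Lemmas 15 and 7, the result is good for $G$. We apply this construction twice.

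*Step 1. If the demands indexed by $G$ have a common support and $g=|G|\le2^r+1$, then some hierarchy of height at most $r$ is good for $G$.*

We use induction on $r$. If $g\le2$, take the leaf $L_G$, using (b). If $g\ge3$, then $r\ge1$. Put $k=\lfloor g/2\rfloor+1$, so that $k<g$ and $k\le2^{r-1}+1$. The induction hypothesis supplies the $T_H$, with height at most $r-1$. Since $2k-g-1\ge0$, expression (3) is positive.

*Step 2. For every $G$ with $g=|G|=2^r$, some hierarchy of height at most $r$ is good for $G$.*

Again we use induction on $r$. If all the supports agree, and in particular if $r=0$, use Step 1. Otherwise take $k=g/2$, and obtain the $T_H$ from the induction hypothesis. With $X=X_i$, expression (3) becomes
$$c\Bigl(L_i(X_i)-\frac1{g-1}\sum_{j\in G\setminus\{i\}}L_j(X_i)\Bigr).$$
This is positive by (a), because some $j\in G$ has $X_j\ne X_i$.

Step 2 with $r=h$ proves the lemma. ∎

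## Appendix C: Representation with a Uniform Prior

Fix a rule $f$ on a set $C$ of $n$ worlds. A hierarchy $T$ *serves* $G\subseteq C$ if $f_T(x)\ge f(x)$ for every bet $x$ that takes the value $1$ somewhere in $G$. If $T$ serves $C$, then $f_T\ge f$ everywhere, because all rules agree on bets $x\le0$. Both functions are odd, so in that case $f_T=f$. We write $\|\cdot\|$ for the sum of absolute values.

**Lemma 16.** *For distinct $u,v\in C$ and $\varepsilon>0$, some hierarchy $T$ of height $2$ serves $\{u,v\}$ and satisfies $\|L_T-1_{\{u,v\}}\|<\varepsilon$.*

*Proof.* By exchanging $u$ and $v$ if necessary, assume $f(1_{\{u\}}-1_{\{v\}})\ge0$. Put
$$S=C\setminus\{u,v\},\qquad D=\{x\mid x(u)=1,\ x(v)=-1\},\qquad D^+=\{z\in D\mid f(z)\ge0\},$$
and let $q=|D^+|\ge1$. Choose a small rational $\gamma>0$, and then a rational $\delta>0$ sufficiently small relative to $\gamma$.

For $z\in D^+$ with support $Z$, and for $s\in S$, let $p_z(s)=n$ if $z(s)=1$, and $p_z(s)=1$ otherwise. Define
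$$P_z(u)=1+2\delta\Bigl(f(z)-\sum_{s\in S}p_z(s)z(s)\Bigr),\qquad P_z(v)=1,\qquad P_z(s)=2\delta p_z(s),$$
$$Q_z(u)=P_z(u)-\gamma,\qquad Q_z(v)=1+\gamma+\delta\bigl(|S\cap Z|-\tfrac12\bigr),\qquad Q_z(s)=\begin{cases}P_z(s)-\delta&s\in Z,\\P_z(s)+\delta&s\notin Z,\end{cases}$$
$$R(u)=1+\gamma,\qquad R(v)=1,\qquad R(s)=\delta .$$
These are weight functions, and they can be made as close to $1_{\{u,v\}}$ as we wish. For $x\in D$ with support $X$ we have $Q_z\cdot x<0<R\cdot x$, and
$$P_z\cdot x=2\delta\Bigl(f(z)+\sum_{s\in S}p_z(s)\bigl(x(s)-z(s)\bigr)\Bigr),\qquad Q_z(X)-P_z(X)=\delta\bigl(|X\triangle Z|-\tfrac12\bigr).$$

Let $T_z=(P_z,Q_z)$. If $X\ne Z$, then $Q_z$ carries more than half of the weight on $X$, so $f_{T_z}(x)=-1$. If $X=Z$, then $P_z$ does, so $f_{T_z}(x)$ is the sign of $P_z\cdot x$. With $X=Z$ there are three cases.

- If $x=z$, this sign is $f(z)$.
- If $x>z$, then $f(x)=1$ by (sc).
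- If $x\not\ge z$, then some $s$ has $z(s)=1$ and $x(s)=-1$, and contributes $-2n$ to the sum. Every other term is at most $2$, so the sign is $-1$.

Thus $f_{T_z}\le f$ on $D$, with equality at $z$. Therefore
$$f(x)=\max_{z\in D^+}f_{T_z}(x)\qquad(x\in D).$$

Let $T$ list the $q$ hierarchies $T_z$ and $2q-1$ copies of $R$. On the support of any $x\in D$, each leaf has weight close to $2$, so half of the total weight is close to $4q-1$. The $T_z$ together have weight close to $4q$, so Lemma 7 gives $f_T(x)\le f(x)$. The copies of $R$, together with one $T_z$ attaining the maximum, have weight close to $4q+2$, so $f_T(x)\ge f(x)$. Hence $f_T=f$ on $D$, and by oddness also on $-D$.

Every other bet that takes the value $1$ in $\{u,v\}$ has $x(u)+x(v)\ge1$. All leaves accept such a bet, and hence so does $T$. So $T$ serves $\{u,v\}$. Dividing its $4q-1$ leaves by $4q-1$ gives the required prior. ∎

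*Proof of Theorem 12(1).* We treat each cell $C$ separately, with $n=|C|$. We first show that, for $2\le|G|\le2^r+1$ and $\varepsilon>0$, some hierarchy of height at most $r+2$ serves $G$ and has prior within $\varepsilon$ of $1_G$.

We use induction on $r$. Lemma 16 covers $|G|=2$. Let $g=|G|\ge3$ and $k=\lfloor g/2\rfloor+1$, so that $2\le k<g$ and $k\le2^{r-1}+1$. For each $k$-subset $H$ of $G$, take a hierarchy $T_H$ of height at most $r+1$ that serves $H$ and has prior close to $1_H$. Let $T$ list these hierarchies.

Let $x$ have support $X$, with $x(i)=1$ for some $i\in G$. Then $f_{T_H}(x)\ge f(x)$ whenever $i\in H$. Apply Lemma 15 with $L_j=1_{\{j\}}$. Since $i\in X$ and $2k-g-1\ge0$, expression (3) is at least $1$. So, if the priors are close enough to the $1_H$, the members with $i\in H$ carry more than half of $L_T(X)$. By Lemma 7, $T$ serves $G$. Its prior is close to $c1_G$, and dividing by $c$ completes the induction.

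Now let $n\ge3$, $G=C$ and $r=\lceil\log_2n\rceil$. Before the final division, arrange that $\sum_H\|L_{T_H}-1_H\|<\eta$, where $\eta=1/(n+2)$. Append the leaf $(c+\eta)1_C-L_T$ to the list. This leaf is positive everywhere and has total weight less than $(n+1)\eta$. The errors and the new leaf together reduce each margin by less than $(n+2)\eta=1$, so all the strict majorities above persist. The new hierarchy serves $C$ and has constant prior $c+\eta$, which we rescale to $1$.

If $n=1$, there is only one rule, and a leaf induces it. If $C=\{u,v\}$, a rule is determined by $f(1_{\{u\}}-1_{\{v\}})$. For the value $0$, use the uniform leaf. For the value $1$, use the list of the two leaves $(\frac45,\frac35)$ and $(\frac15,\frac25)$. The value $-1$ is symmetric. ∎

*Proof of Theorem 12(2).* Suppose that $T$ has height at most $h$ and accepts a bet with support $X$ and positive part $Y$. Then
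$$L_T(Y)>2^{-h-1}L_T(X).\tag{4}$$
This is clear for a leaf. In a list, the accepting members carry at least half of $L_T(X)$, by Lemma 7. Summing the induction hypothesis over them gives (4).

Take $C=\mathbb Z/n\mathbb Z$. Let $x_i$ be $1$ at $i$, $0$ at $i+1$, and $-1$ elsewhere. The supports $X_i$ are distinct, so by Lemma 3 some rule accepts all the $x_i$. Suppose that a hierarchy $T$ of height $h$ induces this rule, and choose a world $i$ of least prior weight. Then $L_T(X_i)\ge(n-1)L_T(i)$, and (4) gives $n-1<2^{h+1}$. Hence $h\ge\lceil\log_2n\rceil-1$. ∎

## Appendix D: Completeness for Committees

*Proof of Theorem 13.*

**Soundness.** A leaf has the following property: if $f(x)\ge0$ and $x<y$, then $f(y)=1$, with no restriction on supports. Medians of odd lists preserve this property and oddness. So committees induce rules and validate (Dom).

**Absence of clashes.** Form $W_\Sigma$ for CN⊕(Dom). By Lemma 4, a clash in $\Delta_a^C$ could only involve bets $x$ and $y$ with different supports and $x\le-y$. Let $(\phi,\alpha)$ and $(\phi',\beta)$ be their pairs, as in (1). Choose $\Gamma$ over $C$ such that the supports differ at $\Gamma\cap\Sigma$. Consider (Dom) with $\psi=\alpha$ and $\psi'=\neg\beta$. Its first premise is in $\Gamma$ by (1), the next two by $(\dagger)$, and the last by (T). So $B_a(\phi',\neg\beta)\in\Gamma$, contrary to (1). Thus $\Delta_a^C$ contains no clash at all.

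**Completeness.** As in Theorem 10, it now suffices to meet any list of $2^h+1$ proper demands without clashes, on a finite set, by a committee of height at most $h$. Repetitions are allowed.

Let $h=0$, with bets $x$ and $y$. If $y=-x$, both demands have second component $0$. Since $x$ takes both signs, some leaf $L$ has $L\cdot x=0$, and it meets both. Otherwise $x+y$ is positive somewhere. By symmetry, assume that $x(u)=1$ and $y(u)\ge0$, and choose $v$ with $y(v)=1$. The function $2\cdot1_{\{u\}}+1_{\{v\}}$ has product at least $1$ with both bets. Adding a small positive constant gives the required leaf.

For $h\ge1$, arrange the demands in a cycle. For each of the $2^h+1$ intervals of length $2^{h-1}+1$, take a committee of height at most $h-1$ meeting its demands. Each demand lies in more than half of the intervals, so the list of these committees meets them all.

**Optimality.** Let $m=2^h+2$. Take pairwise exclusive, satisfiable propositional formulas $\rho_{ij}$, indexed by ordered pairs of distinct numbers in $\{1,\dots,m\}$. Put
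$$\theta=\bigwedge_{k=1}^mB_a\Bigl(\bigvee_{(i,j):\,j\ne k}\rho_{ij},\ \bigvee_{j\ne k}\rho_{kj}\Bigr).$$
At a $\rho_{ij}$-world, the $k$th bet $x_k$ is $1$ if $k=i$, $0$ if $k=j$, and $-1$ otherwise. At all other worlds it is $0$.

In a cell with one world for each $\rho_{ij}$, the demands $(x_k,1)$ are proper and do not clash. By the construction above, $\theta$ has a committee model. So $\neg\theta$ is not provable.

In any cell, the sum of three of these bets with distinct indices is at most $0$, so a leaf accepts at most two. If a list accepts $\ell$ of them, each is accepted by more than half of its members, so some member accepts more than $\ell/2$. By induction, a committee of height at most $h$ accepts at most $2^h+1$. Hence $\neg\theta$, which has width $2^h+2$, is valid in all committee models of height at most $h$. ∎
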